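\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\vi}{\mathrm{VI}}
\newcommand{\pr}{\mathrm{Pr}}

\begin{document}

\title{\bf\Large A Maximum Argument for the Gradient Projection Method\\ with Strongly Pseudomonotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} Kha and Khanh proved that the gradient projection method with non-summable diminishing stepsizes converges in norm for every solvable variational inequality whose operator is bounded and strongly pseudomonotone. We give a short proof of this theorem that needs no lemma on numerical sequences. We add the square root of the accumulated stepsize to the squared error, and apply the one-step estimate at the single index where this sum is largest so far. There is no induction, infinite product or division into cases. The same device gives the rate $O(k^{-p/2})$ for the stepsizes $k^{-p}$, for all $p\in(0,1)$ at once. Finally, we compare the proof with the known ones and deduce a related theorem of Hai.
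\end{quote}

\section{Introduction}

The gradient projection method (GPM) solves a variational inequality (VI) with one evaluation of the operator and one projection per step. For strongly pseudomonotone Lipschitz operators, Khanh and Vuong \cite{khanh-vuong} proved its convergence with stepsizes that tend to zero and have infinite sum. Kha and Khanh \cite[Theorem 4.5]{kha-khanh} replaced Lipschitz continuity by boundedness of the operator, and their theorem is the subject of this paper. Hai \cite{hai} obtained a related result for normalized stepsizes.

The proof in \cite{kha-khanh} has two parts. The first is a one-step estimate for the squared error. It is well known that such an estimate follows by expanding a square; see \cite[Section 2.1]{njls} or, recently, \cite[Lemma 3.1]{ckw}. We use this standard computation. The second part passes from the estimate to convergence. In \cite{kha-khanh} it is left to a quoted lemma \cite[Lemma 1.5]{he-xu}, a form of Xu's lemma \cite[Lemma 2.5]{xu}. Lemmas of this kind are surveyed in \cite{franci, neri}. Their usual proofs either iterate the estimate and bound a product, or sum it to reach a contradiction and then control the oscillations of the error separately. Is it necessary to iterate or sum the estimate at all?

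We show that it is not. The closest earlier idea is due to Maing\'e \cite[Lemma 3.1]{mainge}, who examines the last index at which the error increased. That method needs a second argument for errors that eventually decrease. We remove this case by adding to the error a term that tends slowly to infinity. Perturbing a function by a small term in time before looking at its maximum is the classical way to prove the parabolic maximum principle \cite[Section 7.1.4]{evans}, and the fluctuation lemma of \cite{hhg} is in a similar spirit. Our contribution is only the combination of these ideas. We have not seen it used for this recursion, although an argument so elementary may have been noticed before.

Section 2 fixes the notation, and Section 3 contains the proof. Section 4 treats the rates of convergence in \cite{kha-khanh}. Section 5 compares the proof with the shortest alternatives known to us, and Section 6 concludes.

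\section{Preliminaries}

Throughout, $H$ is a real Hilbert space, $K\subset H$ is non-empty, closed and convex, and $F\colon K\to H$ is an operator. A point $x^\ast\in K$ solves $\vi(K,F)$ if
$$\langle F(x^\ast),x-x^\ast\rangle\ge 0,\quad\forall x\in K.$$
We write $\pr_K(z)$ for the point of $K$ nearest to $z\in H$. The only result that we use without proof is the following one (see \cite[Chapter 1, Section 2]{stam}).

\begin{Theorem}\label{projection}
Let $z,w\in H$ and $u\in K$. Then
\begin{enumerate}
\item[\rm(a)] $u=\pr_K(z)$ if and only if $\langle z-u,y-u\rangle\le0$ for all $y\in K$;
\item[\rm(b)] $\|\pr_K(z)-\pr_K(w)\|\le\|z-w\|$.
\end{enumerate}
\end{Theorem}

\begin{Definition}
The operator $F$ is strongly pseudomonotone with modulus $\gamma>0$ if, for all $x,y\in K$,
$$\langle F(y),x-y\rangle\ge0\implies\langle F(x),x-y\rangle\ge\gamma\|x-y\|^2.$$
\end{Definition}

If $x^\ast$ solves $\vi(K,F)$ for such an operator, the choice $y=x^\ast$ gives
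\begin{equation}\label{growth}
\langle F(x),x-x^\ast\rangle\ge\gamma\|x-x^\ast\|^2,\quad\forall x\in K.
\end{equation}
The left-hand side is non-positive whenever $x$ is a solution, so $x^\ast$ is the only solution.

\section{Convergence of the gradient projection method}

We consider the method of \cite[Algorithm 4.3]{kha-khanh}.

\begin{Algorithm}\label{gpm} {\it(GPM with non-summable diminishing stepsizes)}
\begin{quote}
{\bf Data.} A point $x_1\in K$ and numbers $\lambda_k>0$ with $\lambda_k\to0$ and $\sum_{k=1}^\infty\lambda_k=\infty$.

{\bf Step $k$} ($k=1,2,\dots$). Put $x_{k+1}=\pr_K(x_k-\lambda_kF(x_k))$.
\end{quote}
\end{Algorithm}

In \cite{kha-khanh} the method stops when $x_{k+1}=x_k$. By Theorem \ref{projection}(a), this happens exactly when $x_k$ solves $\vi(K,F)$, and the sequence is then constant from that point on. So nothing is lost by omitting the test.

\begin{Theorem}[Kha and Khanh]\label{main}
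Let $F$ be strongly pseudomonotone with modulus $\gamma$, let $x^\ast$ solve $\vi(K,F)$, and let $\{x_k\}$ be generated by Algorithm \ref{gpm}.
\begin{enumerate}
\item[\rm(i)] For every $k\ge1$,
\begin{equation}\label{onestep}
\|x_{k+1}-x^\ast\|^2\le(1-2\gamma\lambda_k)\|x_k-x^\ast\|^2+\lambda_k^2\|F(x_k)\|^2.
\end{equation}
\item[\rm(ii)] If $F$ is bounded on $K$, or merely along $\{x_k\}$, then $\|x_k-x^\ast\|\to0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Write $a_k=\|x_k-x^\ast\|^2$.

(i) Since $\pr_K(x^\ast)=x^\ast$, Theorem \ref{projection}(b) gives
$$a_{k+1}\le\|x_k-x^\ast-\lambda_kF(x_k)\|^2=a_k-2\lambda_k\langle F(x_k),x_k-x^\ast\rangle+\lambda_k^2\|F(x_k)\|^2.$$
Now apply \eqref{growth}.

(ii) With $M=\sup_k\|F(x_k)\|$, part (i) gives
\begin{equation}\label{rec}
a_{k+1}\le a_k-2\gamma\lambda_ka_k+M^2\lambda_k^2.
\end{equation}
Put $s_j=\lambda_1+\dots+\lambda_j$ and $b_j=a_{j+1}+\sqrt{s_j}$. For each $n$, choose $k=k(n)\le n$ so that $b_k$ is the largest of $b_1,\dots,b_n$. Since $b_k\ge\sqrt{s_n}\to\infty$, we have $k\to\infty$ as $n\to\infty$. Once $k\ge2$, inequality \eqref{rec} and $b_{k-1}\le b_k$ give
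\begin{equation}\label{key}
2\gamma a_k-M^2\lambda_k\le\frac{a_k-a_{k+1}}{\lambda_k}\le\frac{\sqrt{s_k}-\sqrt{s_{k-1}}}{\lambda_k}=\frac1{\sqrt{s_k}+\sqrt{s_{k-1}}}.
\end{equation}
Hence $a_{k(n)}\to0$. Finally, $b_n\le b_k$ and $s_n\ge s_k$, together with \eqref{rec}, give
\[
a_{n+1}\le a_{k+1}\le a_k+M^2\lambda_k^2\to0\quad\text{as } n\to\infty.\qedhere
\]
\end{proof}

\begin{Remark}\label{nonlinear}
The proof of (ii) does not use that \eqref{rec} is linear in $a_k$. Suppose that the right-hand side of \eqref{growth} is replaced by $\psi(\|x-x^\ast\|)$, where $\psi\colon[0,\infty)\to[0,\infty)$ is non-decreasing and positive on $(0,\infty)$. Then \eqref{rec} and \eqref{key} hold with $\psi(\sqrt{a_k})$ in place of $\gamma a_k$. This still forces $a_{k(n)}\to0$, and the last line of the proof is unchanged.
\end{Remark}

\section{Rate of convergence}

We keep the hypotheses and notation of Theorem \ref{main}(ii) and take $\lambda_k=k^{-p}$ with $p\in(0,1]$. After rescaling $F$ so that $\gamma=\frac12$, Kha and Khanh \cite[Theorems 5.1--5.3]{kha-khanh} bound $\|x_k-x^\ast\|$ by
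$$O\Big(\sqrt{\tfrac{\ln k}{k}}\Big)\ \text{ if } p=1,\qquad O\big(k^{\frac12-p}\big)\ \text{ if } \tfrac12<p<1,\qquad O\big(k^{-\frac p2}\big)\ \text{ if } 0<p\le\tfrac12.$$
The next two theorems contain these three bounds.

\subsection{The case $p=1$}

Here we only rewrite the argument of \cite{kha-khanh} as a telescoping sum.

\begin{Theorem}
If $\lambda_k=1/k$ and $\gamma\ge\frac12$, then $\|x_{n+1}-x^\ast\|^2\le M^2(1+\ln n)/n$ for all $n\ge1$.
\end{Theorem}

\begin{proof}
By \eqref{rec}, $ka_{k+1}-(k-1)a_k\le M^2/k$. Sum over $k=1,\dots,n$.
\end{proof}

\subsection{The case $p\in(0,1)$}

The following rate is the one in \cite{kha-khanh} for $p\le\frac12$, and it is better for $\frac12<p<1$. It also follows from \eqref{rec} and Chung's lemma \cite{chung} (see \cite{jiang}), so the rate itself is not new. We prove it by the device of Section 3, with a weight in place of the added term.

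\begin{Theorem}\label{rate}
If $\lambda_k=k^{-p}$ with $p\in(0,1)$, then $\|x_n-x^\ast\|=O(n^{-p/2})$, whatever the modulus $\gamma>0$.
\end{Theorem}

\begin{proof}
Put $c_j=j^pa_{j+1}$ for $j\ge0$, so that $c_0=0$. Given $n\ge1$, choose $k\in\{1,\dots,n\}$ so that $c_k$ is the largest of $c_1,\dots,c_n$. From $c_{k-1}\le c_k$ we get
$$a_{k+1}\ge\Big(1-\frac1k\Big)^pa_k\ge\Big(1-\frac1k\Big)a_k.$$
Substituting this into \eqref{rec} and multiplying by $k^{2p}$ yields
$$\big(2\gamma-k^{p-1}\big)\,k^pa_k\le M^2.$$
Fix a positive integer $N$ with $N^{p-1}\le\gamma$. If $k>N$, then $k^pa_k\le M^2/\gamma$, and \eqref{rec} gives $c_k\le k^pa_k+M^2k^{-p}\le M^2/\gamma+M^2$. Therefore
$$n^pa_{n+1}=c_n\le c_k\le\max\big\{c_1,\dots,c_N,\ M^2/\gamma+M^2\big\},$$
and the right-hand side does not depend on $n$.
\end{proof}

\section{Comparison with related works}

Since \cite{kha-khanh} quotes the passage from \eqref{rec} to $a_k\to0$, our proof should be measured against complete proofs of that step. We recall the two shortest that we know, specialized to \eqref{rec}.

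\begin{enumerate}
\item {\it The product argument} (cf.\ \cite[Lemma 2.5]{xu}). Fix $\varepsilon>0$, and choose $N$ such that $2\gamma\lambda_k\le1$ and $M^2\lambda_k\le2\gamma\varepsilon$ for $k\ge N$. For these $k$, one has $a_{k+1}-\varepsilon\le(1-2\gamma\lambda_k)(a_k-\varepsilon)$. The factors are non-negative, so induction and the inequality $1-t\le e^{-t}$ give
$$a_{n+1}-\varepsilon\le a_N\prod_{k=N}^n(1-2\gamma\lambda_k)\le a_N\exp\Big(-2\gamma\sum_{k=N}^n\lambda_k\Big).$$
One lets $n\to\infty$ and then $\varepsilon\to0$.

\item {\it The two-case argument} (cf.\ \cite{mainge}). Suppose first that $\{a_k\}$ is eventually non-increasing, with limit $\ell$. If $\ell>0$, then $a_{k+1}\le a_k-\gamma\ell\lambda_k$ beyond some index, and summation contradicts $\sum\lambda_k=\infty$. In the remaining case, let $k=k(n)$ be the last index up to $n$ with $a_k<a_{k+1}$. Then $k\to\infty$, $2\gamma a_k\le M^2\lambda_k$ and $a_{n+1}\le a_{k+1}\le a_k+M^2\lambda_k^2$.
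\end{enumerate}

Both arguments are already short, so the simplification lies in the steps removed more than in the number of lines. Table \ref{tab} lists these steps. Our proof is essentially the second half of the two-case argument on its own: the term $\sqrt{s_j}$ makes the first half unnecessary, at the price of the identity at the end of \eqref{key}. It needs none of the apparatus of the product argument, which also depends on the linearity of \eqref{rec} (compare Remark \ref{nonlinear}).

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & {\bf Product} & {\bf Two-case} & {\bf Section 3}\\
\hline
Iteration or summation of \eqref{rec} & yes & yes & no\\
Threshold index depending on $\varepsilon$ or $\ell$ & yes & yes & no\\
Sign condition on $1-2\gamma\lambda_k$ & yes & no & no\\
Estimate of a product & yes & no & no\\
Division into cases & no & yes & no\\
Auxiliary index $k(n)$ & no & yes & yes\\
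Auxiliary sequence & $a_j-\varepsilon$ & none & $a_{j+1}+\sqrt{s_j}$\\
\hline
\end{tabular}
\caption{\small Steps used to deduce $a_k\to0$ from \eqref{rec}.}
\label{tab}
\end{table}

Kha and Khanh compare their theorem with \cite[Theorem 3.1]{hai}, which assumes less about $F$ and normalizes the stepsizes. That theorem, as stated in \cite[Section 6]{kha-khanh}, follows from Theorem \ref{main}. Its hypothesis that $\{\lambda_k\}$ is non-increasing is not needed.

\begin{Corollary}
Let $F$ be strongly pseudomonotone and bounded on bounded subsets of $K$, and let $x^\ast$ solve $\vi(K,F)$. Take $x_1$ and $\{\lambda_k\}$ as in Algorithm \ref{gpm}, and put
$$x_{k+1}=\pr_K(x_k-\alpha_kF(x_k)),\qquad\alpha_k=\frac{\lambda_k}{\max\{1,\|F(x_k)\|^2\}}.$$
Then $\|x_k-x^\ast\|\to0$.
\end{Corollary}

\begin{proof}
Let $\gamma$ be the modulus, $a_k=\|x_k-x^\ast\|^2$ and $\Lambda=\sup_k\lambda_k$. Both $\alpha_k$ and $\alpha_k\|F(x_k)\|^2$ are at most $\Lambda$. The proof of \eqref{onestep} applies to any positive stepsize, so
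$$a_{k+1}\le a_k+\alpha_k(\Lambda-2\gamma a_k).$$
Thus $a_{k+1}>a_k$ forces $a_k<\frac{\Lambda}{2\gamma}$, and hence $a_{k+1}\le\max\{a_k,\frac{\Lambda}{2\gamma}+\Lambda^2\}$ for all $k$. It follows that $\{x_k\}$ is bounded, so $M=\sup_k\|F(x_k)\|$ is finite. Since $\lambda_k/\max\{1,M^2\}\le\alpha_k\le\lambda_k$, Theorem \ref{main}(ii) applies with the stepsizes $\alpha_k$.
\end{proof}

\section{Concluding remarks}

The convergence theorem of Kha and Khanh follows from the expansion of one square and two comparisons at a maximum. Comparing $b_k$ with $b_{k-1}$ shows that the error is small at the maximizing index, and comparing $b_k$ with $b_n$ carries this bound to the current iterate. With a weight in place of the added term, the same comparisons replace the two separate rate proofs in \cite{kha-khanh} for $p<1$.

Our rates use the operator only through \eqref{rec}. We have not examined whether they are attained by strongly pseudomonotone operators.

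\end{document}
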